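\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\eps}{\varepsilon}
\title{Universal Linear Gromov-Wasserstein Embedding:\\ One Reference and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linear Gromov-Wasserstein (LGW) embedding turns a metric measure space into a matrix by solving one Gromov-Wasserstein (GW) problem against a reference space. Linear classifiers on such embeddings work well in practice, but known guarantees for transport embeddings concern special families of deformations. We ask when a linear model on the embedding can learn \emph{every} task. Throughout, the gauge is the $q$-th power of the distance and plans are globally optimal. Consider a uniformly totally bounded class of spaces of unit size that satisfies a uniform strict version of Enflo's quadrilateral inequality. Given an accuracy and a Lipschitz constant, we construct a single finite reference for which linear models uniformly approximate all $[-1,1]$-valued functions with that GW-Lipschitz constant. The inequality holds for arbitrary metric spaces when $q<1$, and for Euclidean shapes when $q<2$. Neither range can be extended to its endpoint. In particular, with the usual squared Euclidean gauge there are two separated classes of planar point clouds that no reference makes linearly separable for all choices of optimal plans. The linear partial GW embedding, in contrast, is universal for every $q$. Finally, consider $n$-point spaces with integer gauges that satisfy the strict inequality. Among properties invariant under relabeling and rescaling, linear classifiers with references of polynomial size decide exactly those in $\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.
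\end{abstract}

\section{Introduction}

\textbf{Linear optimal transport (LOT) and linear classification.}
A transport-based embedding serves two purposes. It replaces $\mathcal{O}(K^2)$ transport problems among $K$ objects by $K$ problems against a reference, and it produces vectors to which linear methods can be applied \cite{wang}. The second purpose has its own theory. The cumulative distribution transform makes classes generated by suitable deformations of the line linearly separable \cite{park}. There are extensions to higher dimensions \cite{aldroubi}, to perturbed shifts and scalings \cite{moos}, and to shears with several references \cite{khurana}. Each of these results restricts the form of the classes. Some restriction is needed, since the LOT embedding maps generalized geodesics to segments, and so a linear classifier cannot separate two measures from all of their interpolants.

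\textbf{Linearized GW, partial GW, and learning with GW distances.}
The Gromov-Wasserstein (GW) distance \cite{memoli,sturm} compares spaces without a common ambient space. It was linearized in \cite{beier}, and its partial version \cite{pgw} was linearized in \cite{lpgw}. The latter work trains logistic regression on the embeddings of rotated and noisy digits, and finds that accuracy survives the noise only for the partial embedding. It does not say which classes such a classifier can represent. The expressivity results that we know of in related settings end with a nonlinear step. Distances to several prototypes are passed to a neural network in \cite{otgnn,tfgw}, banks of max filters are composed with a continuous function in \cite{maxfilter}, and the nearest neighbor rule is used in \cite{knn}. We keep the pipeline of \cite{lpgw}: one reference, one transport problem per object, and a linear model.

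\textbf{Contributions.}
All results concern globally optimal plans, and ``correct'' means correct for every optimal plan.
\begin{itemize}
\item We prove that the LGW embedding with one reference is a universal feature map on every uniformly totally bounded class of unit-size spaces that is \emph{strictly round} (Theorem \ref{thm:main}). The reference is a finite metric space and does not depend on the labels. With gauge $d^q$, this covers all metric spaces for $q<1$, and Euclidean and CAT(0) spaces for $q<2$.
\item We show that universality fails for general metric spaces at every $q\ge1$, and for planar Euclidean shapes at $q=2$ (Theorem \ref{thm:fail}). The two standard gauges thus lie exactly at the thresholds. For the partial embedding, a short argument gives universality at every $q$ (Proposition \ref{pro:partial}).
\item We determine the power of small references. On strictly round spaces with $n$ points and integer gauge, references of polynomial size decide exactly the relabeling- and scale-invariant properties in $\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$ (Theorem \ref{thm:poly}). In particular, they match every classifier with these invariances that has circuits of polynomial size.
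\end{itemize}

\section{Background}

\subsection{The Gromov-Wasserstein Distance}

A gauged measure space (gm-space) $\X=(X,g_X,\mu)$ consists of a compact metrizable space, a continuous symmetric function $g_X:X\times X\to\R$, and a Borel probability measure. Its \textbf{size} is $\|\X\|:=\|g_X\|_{L^2(\mu^{\otimes2})}$. We fix $q>0$ and regard a compact metric measure space (mm-space) $(Y,d_Y,\nu)$ as a gm-space with gauge $g_Y=d_Y^q$. With $\Gamma(\mu,\nu)$ the set of couplings, the \textbf{GW distance} is given by
\begin{equation}\label{eq:gw}
GW^2(\X,\Y):=\min_{\gamma\in\Gamma(\mu,\nu)}\langle|g_X-g_Y|^2,\gamma^{\otimes2}\rangle=\|\X\|^2+\|\Y\|^2-2H(\X,\Y),
\end{equation}
where $H(\X,\Y):=\max_\gamma\langle g_Xg_Y,\gamma^{\otimes2}\rangle$. It is a pseudometric \cite{sturm}. We write $\Gamma^*(\X,\Y)$ for the set of optimal plans. This set does not change when $g_Y$ is multiplied by a positive constant.

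\subsection{The Linear Gromov-Wasserstein Embedding}

Let $\{\nu_x\}_{x\in X}$ be the disintegration of $\gamma\in\Gamma(\mu,\nu)$ with respect to $\mu$, and set
$$\hat g_\gamma(x,x'):=\int g_Y\,d(\nu_x\otimes\nu_{x'}).$$
For $\gamma\in\Gamma^*(\X,\Y)$, the \textbf{LGW embedding} of $\Y$ is $k_\gamma:=g_X-\hat g_\gamma$. If $\gamma$ is induced by a map, this is the embedding of \cite{beier,lpgw}. In general, it is the conditional mean of the embedding in \cite[Appendix C]{lpgw}. When $Y$ lies in a finite-dimensional normed space, implementations use the \textbf{barycentric projection} $\mathcal T_\gamma(x):=\int y\,d\nu_x(y)$ and replace $\hat g_\gamma$ by
$$\widetilde g_\gamma(x,x'):=\|\mathcal T_\gamma(x)-\mathcal T_\gamma(x')\|^q .$$

Suppose $X$ is finite and all masses $\mu_x$ are positive. A \textbf{linear model} is a sum $\langle u,\hat g_\gamma\rangle:=\sum_{x,x'}u(x,x')\hat g_\gamma(x,x')$, which is an affine function of $k_\gamma$. Any real matrix $w$ defines a reference with gauge $g_X(x,x')=\frac{w(x,x')+w(x',x)}{2\mu_x\mu_{x'}}$, and for this reference
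\begin{equation}\label{eq:w}
\langle g_Xg_Y,\gamma^{\otimes2}\rangle=\langle w,\hat g_\gamma\rangle .
\end{equation}
Hence, to specify a reference, it is enough to give its masses and the linear form that its optimal plans maximize.

\subsection{The Partial Gromov-Wasserstein Distance and Its Embedding}

Let $\lambda>0$ and allow $\mu,\nu$ to have arbitrary total masses $|\mu|,|\nu|$. The \textbf{partial GW problem} \cite{pgw} minimizes
\begin{equation}\label{eq:pgw}
\langle|g_X-g_Y|^2-2\lambda,\gamma^{\otimes2}\rangle+\lambda(|\mu|^2+|\nu|^2)
\end{equation}
over nonnegative measures $\gamma$ with marginals $\gamma_X\le\mu$ and $\gamma_Y\le\nu$. The linear partial GW (LPGW) embedding of \cite{lpgw} is a triple built from a minimizer. We need only its first component, $\gamma_X$.

\section{Universality of the Linear Gromov-Wasserstein Embedding}

For four points of a target space, define
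$$Q(y,y';z,z'):=g_Y(y,z)+g_Y(y,z')+g_Y(y',z)+g_Y(y',z')-g_Y(y,y')-g_Y(z,z').$$
The condition $Q\ge0$ is Enflo's roundness inequality with exponent $q$ \cite{enflo}. Note that $Q=0$ when $\{y,y'\}=\{z,z'\}$ as multisets. We call the quadruple \textbf{$\delta$-matched} if
$$\min\bigl\{\max(d_Y(y,z),d_Y(y',z')),\ \max(d_Y(y,z'),d_Y(y',z))\bigr\}\le\delta .$$

\begin{definition}
A class $\K$ of mm-spaces is
\begin{enumerate}[(1)]
\item \textbf{uniformly totally bounded} if its diameters are at most some $D$ and, for each $\delta>0$, every member has a Borel partition into at most $M(\delta)<\infty$ cells of diameter at most $\delta$;
\item \textbf{normalized} if every member has size $1$;
\item \textbf{strictly round} if for each $\delta>0$ there is $\eta>0$ such that, in every member, every quadruple that is not $\delta$-matched has $Q\ge\eta$.
\end{enumerate}
\end{definition}

Any class of probability measures on a fixed ball of $\R^d$ satisfies (1). Some normalization is necessary, because $\hat g_\gamma$ is homogeneous in $g_Y$. Condition (3) implies $Q\ge0$ everywhere.

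\begin{proposition}\label{pro:round}
A class of mm-spaces with bounded diameters is strictly round in each of the following cases:
\begin{enumerate}[(1)]
\item $0<q<1$;
\item $0<q<2$, and its members are subsets of Euclidean spaces or, more generally, of CAT(0) spaces.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:round}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\K$ be uniformly totally bounded, normalized, and strictly round, and let $\ell,\eps>0$. There is a finite mm-space $\X$ with uniform measure such that, for every $f:\K\to[-1,1]$ that is $\ell$-Lipschitz with respect to $GW$, there is a matrix $u$ with the following properties:
\begin{enumerate}[(1)]
\item $|\langle u,\hat g_\gamma\rangle-f(\Y)|\le\eps$ for all $\Y\in\K$ and all $\gamma\in\Gamma^*(\X,\Y)$.
\item If the members of $\K$ are subsets of finite-dimensional normed spaces, the same bound holds with $\widetilde g_\gamma$ in place of $\hat g_\gamma$.
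\end{enumerate}
\end{theorem}

Neither uniqueness of plans nor a Monge mapping assumption is needed. The proof is in Appendices \ref{app:network} and \ref{app:main}, and its idea is as follows. The quantity $Q$ is linear in $g_Y$, so by \eqref{eq:w} a reference can use it as a penalty. The penalty forces two reference points to sit at the same target locations as two other reference points, \emph{in either order}. This gives a switch whose two states have exactly the same cost in every target. We wire such switches so that the optimal plan itself selects one of many linear models. Expressing relations through penalties is a standard method in valued constraint satisfaction \cite{vcsp}. The difficulty here is that one network must work in all targets at once and respect their measures.

For the squared Euclidean gauge we have $Q=\|y+y'-z-z'\|^2$, so the switch fails on parallelograms. The next theorem shows that no other construction can take its place.

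\begin{theorem}\label{thm:fail}
Let $q\ge1$. There are two normalized, $GW$-compact classes $\mathcal C^+,\mathcal C^-$ at positive $GW$ distance, consisting of weighted point clouds with at most four points in a bounded subset of $(\R^2,\|\cdot\|_q)$, with the following property. For every gm-space $\X$ and every affine function $A$ on $L^2(\mu^{\otimes2})$, there are $\Y$ and $\gamma\in\Gamma^*(\X,\Y)$ such that
$$\Y\in\mathcal C^+\text{ and }A(\hat g_\gamma)\le0,\qquad\text{or}\qquad\Y\in\mathcal C^-\text{ and }A(\hat g_\gamma)>0 .$$
The same holds with $\widetilde g_\gamma$ in place of $\hat g_\gamma$.
\end{theorem}

The proof is in Appendix \ref{app:fail}. Consequently, conclusion (1) of Theorem \ref{thm:main} holds for all normalized, uniformly totally bounded classes \emph{if and only if} $q<1$. Among exponents $q\le2$, it holds for all such classes of Euclidean shapes in $\R^d$, $d\ge2$, if and only if $q<2$.

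Partial matching removes the obstruction. A partial plan can leave most of the reference unused, so it can perform a nearest neighbor search without any switches.

\begin{proposition}\label{pro:partial}
Let $q,\lambda,\ell,\eps>0$ and let $\K$ be a uniformly totally bounded class of mm-spaces of mass one. There is a finite metric space $X$ with a finite measure $\mu$ such that, for every $\ell$-Lipschitz $f:(\K,GW)\to[-1,1]$, some $u:X\to\R$ satisfies $|\int u\,d\gamma_X-f(\Y)|\le\eps$ for all $\Y\in\K$ and all minimizers $\gamma$ of \eqref{eq:pgw}. If $\K$ consists of shapes in $\R^d$, then $X$ can be taken in $\R^d$.
\end{proposition}

The proof is in Appendix \ref{app:partial}.

\subsection{References of polynomial size in the discrete setting}

The references above grow with a net of $\K$. For tasks with a short description this can be avoided.

For $n\ge2$, let $\mathcal D_n$ be the set of gm-spaces on $\{1,\dots,n\}$ with uniform measure such that:
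\begin{itemize}
\item the gauge vanishes on the diagonal and takes integer values in $[1,2^n]$ elsewhere;
\item $Q(y,y';z,z')>0$ whenever $\{y,y'\}\ne\{z,z'\}$ as multisets.
\end{itemize}
Every graph gives such a space, with distance $2$ on edges and $3$ on non-edges. So does every integer point cloud with squared Euclidean gauge at most $2^n$ and no nontrivial solution of $y+y'=z+z'$. Recall that $\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$ consists of the problems decidable in polynomial time with a SAT oracle and advice of polynomial length.

\begin{theorem}\label{thm:poly}
Let $\mathcal P\subset\bigcup_n\mathcal D_n$ be invariant, within each $\mathcal D_n$, under relabeling the points and rescaling the gauge. The following are equivalent:
\begin{enumerate}[(1)]
\item $\mathcal P\in\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.
\item There are finite gm-spaces $\X_n$ and matrices $u_n$, with rational data of total bit length $n^{\mathcal O(1)}$, such that for all $\Y\in\mathcal D_n$ and $\gamma\in\Gamma^*(\X_n,\Y)$, the number $\langle u_n,\hat g_\gamma\rangle$ is positive if $\Y\in\mathcal P$ and negative otherwise.
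\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:poly}. In an NP-hardness proof for GW, such as that of \cite{hard}, one is free to construct the spaces from the instance. Here the target is the unprocessed object, and the whole computation is carried by the reference.

\section{Applications to Learning with Embeddings}

\begin{corollary}\label{cor}
Let $\K$ be as in Theorem \ref{thm:main}.
\begin{enumerate}[(1)]
\item \textbf{Classification.} For each $\Delta>0$ there is one finite reference with the following property. Whenever $\mathcal C_1,\dots,\mathcal C_m\subset\K$ are at pairwise $GW$ distance at least $\Delta$, each $\mathcal C_j$ has a linear model that is at least $1/2$ on $\mathcal C_j$ and at most $-1/2$ on the other classes.
\item \textbf{Prototypes.} Every Lipschitz function on $\K$ is a uniform limit of functions $\alpha+\beta\,GW^2(\X,\cdot)$, with $\X$ a finite gm-space. It is also a uniform limit of functions $\alpha+\beta\,(GW^2(\X,\cdot)-GW^2(\X',\cdot))$, with $\X,\X'$ finite mm-spaces.
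\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:cor}. The signs in (1) are unchanged when a target is dilated. The classifier therefore also works under other normalizations, such as the unit diameter used in \cite{lpgw}. Part (2) has no Euclidean counterpart, since a difference of two squared Euclidean distances is affine.

\section{Summary}

A linear model on the LGW embedding with one reference is universal on normalized, uniformly totally bounded, strictly round classes. This fails at the two standard gauges, while the partial embedding is universal for every exponent. On discrete strictly round data, we have also characterized what references of polynomial size can decide.

These results concern representation. They assume globally optimal plans, which may be hard to compute, and they do not cover local minima found by Frank-Wolfe solvers. Our references are designed, not barycenters, and the one in Theorem \ref{thm:main} is not claimed to be Euclidean. We have not determined whether several references restore universality of the balanced embedding for the squared Euclidean gauge.

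\begin{thebibliography}{99}
\bibitem{wang} W. Wang, D. Slep\v cev, S. Basu, J. A. Ozolek, and G. K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.}, 101, 2013.
\bibitem{park} S. R. Park, S. Kolouri, S. Kundu, and G. K. Rohde. The cumulative distribution transform and linear pattern classification. \emph{Appl. Comput. Harmon. Anal.}, 45, 2018.
\bibitem{aldroubi} A. Aldroubi, S. Li, and G. K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.}, 19, 2021.
\bibitem{moos} C. Moosm\"uller and A. Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. \emph{Inf. Inference}, 12, 2023.
\bibitem{khurana} V. Khurana, H. Kannan, A. Cloninger, and C. Moosm\"uller. Supervised learning of sheared distributions using linearized optimal transport. \emph{Sampl. Theory Signal Process. Data Anal.}, 21, 2023.
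\bibitem{memoli} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.
\bibitem{sturm} K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. \emph{Mem. Amer. Math. Soc.}, 290, 2023.
\bibitem{beier} F. Beier, R. Beinert, and G. Steidl. On a linear Gromov-Wasserstein distance. \emph{IEEE Trans. Image Process.}, 31, 2022.
\bibitem{pgw} Y. Bai, R. Diaz Martin, A. Kothapalli, H. Du, X. Liu, and S. Kolouri. Partial Gromov-Wasserstein metric. arXiv:2402.03664.
\bibitem{lpgw} Y. Bai, A. Kothapalli, H. Du, R. Diaz Martin, and S. Kolouri. Linear partial Gromov-Wasserstein embedding. arXiv:2410.16669.
\bibitem{otgnn} B. Chen, G. B\'ecigneul, O.-E. Ganea, R. Barzilay, and T. Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804.
\bibitem{tfgw} C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, and N. Courty. Template based graph neural network with optimal transport distances. \emph{NeurIPS}, 2022.
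\bibitem{maxfilter} J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{knn} K. Hohmeier, N. Fraiman, and C. Moosm\"uller. $k$-nearest neighbors in Gromov-Wasserstein space. arXiv:2606.10295.
\bibitem{enflo} P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8, 1969.
\bibitem{vcsp} D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. \emph{Artificial Intelligence}, 170, 2006.
\bibitem{hard} J. Breitung, T. Gervens, and J. P\"orzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926.
\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.
\bibitem{bh} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
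\bibitem{vavasis} S. A. Vavasis. Quadratic programming is in NP. \emph{Inform. Process. Lett.}, 36, 1990.
\bibitem{krentel} M. W. Krentel. The complexity of optimization problems. \emph{J. Comput. System Sci.}, 36, 1988.
\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{pro:round}}\label{app:round}

\textbf{Part (1).} Let $e(x;v,v'):=g(v,x)+g(x,v')-g(v,v')$. Then
$$2Q=e(z;y,y')+e(z';y,y')+e(y;z,z')+e(y';z,z').$$
Since $s^q+t^q>(s+t)^q$ for $s,t>0$, each term is nonnegative, and $e(x;v,v')=0$ only if $x\in\{v,v'\}$. Hence $Q=0$ only if the quadruple is $0$-matched. The pseudometrics on four points with diameter at most $D$ form a compact set on which $Q$ is continuous. This gives a uniform $\eta$ for each $\delta$.

\textbf{Part (2).} Four Euclidean points lie in a copy of $\R^3$. Let $\xi=\delta_y+\delta_{y'}-\delta_z-\delta_{z'}$, so that $Q=-\frac12\int g\,d\xi^{\otimes2}$. As in \cite{schoenberg}, the formula $t^q=c_q\int_0^\infty(1-e^{-st^2})s^{-1-q/2}ds$, where $c_q>0$, gives
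$$Q=\frac{c_q}2\int_0^\infty\Bigl(\int e^{-s\|v-v'\|^2}d\xi(v)\,d\xi(v')\Bigr)s^{-1-q/2}ds .$$
Gaussian kernels are strictly positive definite, so $Q>0$ unless $\xi=0$. Compactness again gives uniformity.

In a CAT(0) space, every quadruple has a planar comparison quadruple with the same four distances between $\{y,y'\}$ and $\{z,z'\}$, and with the other two distances at least as large \cite[II.1.10--11]{bh}. The comparison does not increase $Q$, does not affect being $\delta$-matched, and has diameter at most $2D$. So the Euclidean case applies. \qed

\section{The Switch Network}\label{app:network}

Fix $n\ge2$, a finite graph with vertex set $V$, and nonnegative $n\times n$ matrices $W^v$, $v\in V$, with zero diagonal. The network has an origin $\mathsf o$, \textbf{anchors} $\mathsf a_1,\dots,\mathsf a_n$, and nodes $\mathsf z_i^v,\bar{\mathsf z}_i^v$ for $v\in V$ and $1\le i\le n$. For all $i,j$, we call the following pairs \textbf{exclusive}:
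$$(\mathsf z_i^v,\bar{\mathsf z}_j^v)\ \text{ for }v\in V,\qquad(\mathsf z_i^v,\mathsf z_j^{v'})\ \text{ for adjacent }v,v'.$$
Each exclusive pair $e$ has one further node $\mathsf b_e$. Let $\N$ be the set of all nodes. The \textbf{switches} are the quadruples
$$(\mathsf z_i^v,\bar{\mathsf z}_i^v;\mathsf a_i,\mathsf o)\quad\text{for all }v,i,\qquad\qquad(\mathsf s,\mathsf t;\mathsf o,\mathsf b_e)\quad\text{for all exclusive }e=(\mathsf s,\mathsf t).$$

A \textbf{configuration} is a map $\omega:\N\to Y$. Its penalty $P(\omega)$ is the sum of $Q$ over the images of all switches. Its payoff is
$$\Pi(\omega):=\sum_{v\in V}\sum_{i\ne j}W^v_{ij}\,g_Y(\omega(\mathsf z_i^v),\omega(\mathsf z_j^v)).$$
Both involve only pairs of distinct nodes. Therefore, if $\N$ is part of a reference and the points $\omega(x)\sim\nu_x$ are drawn independently, then $\E P(\omega)$ and $\E\Pi(\omega)$ are linear forms in $\hat g_\gamma$. Their coefficients do not depend on $\Y$.

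For $a\in Y^n$ and an independent set $I\subset V$, put
$$\Phi(a,I):=\sum_{v\in I}\sum_{i,j}W^v_{ij}\,g_Y(a_i,a_j),\qquad\Phi(a):=\max_I\Phi(a,I)\ge0.$$

\begin{lemma}\label{lem:network}
Let $(Y,d)$ be a metric space with a gauge that vanishes on the diagonal.
\begin{enumerate}[(1)]
\item For every $a\in Y^n$ and every independent $I$, there is a configuration with values in $\{a_1,\dots,a_n\}$ such that $\omega(\mathsf a_i)=a_i$ for all $i$, $P(\omega)=0$, and $\Pi(\omega)=\Phi(a,I)$.
\item Let $\delta\ge0$ and suppose that all switches are $\delta$-matched under $\omega$. Then there is an independent set $I$ such that, for all $i$,
$$d(\omega(\mathsf z_i^v),\omega(\mathsf a_i))\le3\delta\ \text{ if }v\in I,\qquad d(\omega(\mathsf z_i^v),\omega(\mathsf o))\le\delta\ \text{ if }v\notin I.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Place $\mathsf o$ at $a_1$. Place $(\mathsf z_i^v,\bar{\mathsf z}_i^v)$ at $(a_i,a_1)$ if $v\in I$, and at $(a_1,a_i)$ otherwise. Every exclusive pair $e$ then has a member at $a_1$, and we place $\mathsf b_e$ at the other member. All switches are $0$-matched, and the vertices outside $I$ contribute nothing to $\Pi$.

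(2) We identify nodes with their images. By its switch, every exclusive pair has a member within $\delta$ of $\mathsf o$. Let $I$ be the set of $v$ such that $d(\mathsf z_i^v,\mathsf o)>\delta$ for some $i$. Then $I$ is independent, and the second bound holds by definition.

Let $v\in I$. Exclusivity gives $d(\bar{\mathsf z}_j^v,\mathsf o)\le\delta$ for all $j$. The switch $(\mathsf z_j^v,\bar{\mathsf z}_j^v;\mathsf a_j,\mathsf o)$ gives either $d(\mathsf z_j^v,\mathsf a_j)\le\delta$, or both $d(\mathsf z_j^v,\mathsf o)\le\delta$ and $d(\bar{\mathsf z}_j^v,\mathsf a_j)\le\delta$. In the second case, the path $\mathsf z_j^v,\mathsf o,\bar{\mathsf z}_j^v,\mathsf a_j$ has length at most $3\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Notation setup and related lemmas}

Let $\K$ be uniformly totally bounded and let $G:=\max(1,D^q)$. For $a\in Y^n$, let $\Y_a$ be the gm-space on $\{1,\dots,n\}$ with uniform measure and gauge $g_Y(a_i,a_j)$. Define
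$$\OT(a,\nu):=\min\Bigl\{\frac1n\sum_i\int g_Y(a_i,\cdot)\,d\nu_i\ :\ \nu_i\in\mathcal P(Y),\ \frac1n\sum_i\nu_i=\nu\Bigr\}.$$
If $\nu=(1-\zeta)\nu'+\zeta\nu''$ with probability measures $\nu',\nu''$, then $\nu$ and $\nu'$ have a coupling that is diagonal with probability at least $1-\zeta$. Gluing gives
\begin{equation}\label{eq:tv}
|\OT(a,\nu)-\OT(a,\nu')|\le G\zeta .
\end{equation}

\begin{lemma}\label{lem:sample}\leavevmode
\begin{enumerate}[(1)]
\item For each $\eps>0$ there is $L$ such that, for all $\Y\in\K$, all $n$, all $a\in Y^n$, and all gm-spaces $\mathbb Z$ with $0\le g_Z\le2G$, both $GW^2(\Y_a,\Y)$ and $|H(\mathbb Z,\Y_a)-H(\mathbb Z,\Y)|$ are at most $\eps+L\,\OT(a,\nu)$.
\item There is a sequence $\theta_n\to0$ such that $\E\,\OT(a,\nu)\le\theta_n$ whenever $\Y\in\K$ and $a_1,\dots,a_n$ are independent with laws whose average is $\nu$.
\item $\K$ is totally bounded for $GW$.
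\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $\delta>0$ such that $|s^q-t^q|\le\eps/(2G)$ for all $s,t\in[0,D]$ with $|s-t|\le2\delta$. Distinguishing whether $d(v,y)$ and $d(v',y')$ are both at most $\delta$, we get
$$|g_Y(v,v')-g_Y(y,y')|\le\frac{\eps}{2G}+\frac G{\delta^q}\bigl(g_Y(v,y)+g_Y(v',y')\bigr).$$
Under a coupling that attains $\OT(a,\nu)$, the two gauges thus differ in $L^1$ by at most $\eps/(2G)+2G\delta^{-q}\OT(a,\nu)$. Both claims follow with $L=4G^2\delta^{-q}$. The second uses gluing.

(2) Take a partition into at most $M(\delta)$ cells of diameter at most $\delta$. The empirical mass of a cell $C$ has mean $\nu(C)$ and variance at most $\nu(C)/n$. Matching as much mass as possible inside cells gives $\E\,\OT(a,\nu)\le\delta^q+G\sqrt{M(\delta)/n}$. Take the infimum over $\delta$.

(3) By (1) and (2), for a fixed large $n$ every member of $\K$ is close to an $n$-point space. The gauges of these spaces lie in the compact set $[0,G]^{n\times n}$.
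\end{proof}

\begin{lemma}\label{lem:metric}
Let $\X$ be a finite gm-space with positive rational masses, and let $\eps>0$. For every sufficiently large $C$, there are a finite mm-space $\X'$ with uniform measure $\mu'$ and a map $p:X'\to X$ with $p_\#\mu'=\mu$ such that
$$\bigl|\langle g_{X'}g_Y,\gamma'^{\otimes2}\rangle-\langle g_Xg_Y,\gamma^{\otimes2}\rangle-C\langle g_Y,\nu^{\otimes2}\rangle\bigr|\le\eps$$
for all $\Y\in\K$ and $\gamma'\in\Gamma(\mu',\nu)$, where $\gamma=(p\times\mathrm{id})_\#\gamma'$. Every $\gamma\in\Gamma(\mu,\nu)$ arises in this way.
\end{lemma}

\begin{proof}
Let $N$ be a common denominator of the masses, and replace each $x$ by $N\mu_x$ copies. Set $g_{X'}(s,s')=C+g_X(p(s),p(s'))$ for $s\ne s'$, and $g_{X'}(s,s)=0$. For large $C$, the off-diagonal values of $g_{X'}^{1/q}$ are positive and within a factor $2$ of each other, so they define a metric. The error in the statement comes only from the diagonal. It is at most $(C+\max|g_X|)G/N$, and $N$ can be taken as large as we wish. For the last claim, give every copy of $x$ the law $\nu_x$.
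\end{proof}

\subsection{A reference that computes a maximum}

From now on, $\K$ satisfies the hypotheses of Theorem \ref{thm:main}.

\begin{proposition}\label{pro:max}
Let $\Y^1,\dots,\Y^R\in\K$ and $\eps_0,\kappa>0$. There are a finite set $X$ with positive rational masses $\mu$, a subset $\N\subset X$, and matrices $w^0,\dots,w^R$ such that the following holds. For $c\in[0,2]^R$, set
$$J_c(\gamma):=\Bigl\langle w^0+\sum_{r=1}^Rc_rw^r,\hat g_\gamma\Bigr\rangle,\qquad F_c(\Y):=\max_rc_rH(\Y^r,\Y).$$
Then, for all such $c$ and all $\Y\in\K$:
\begin{enumerate}[(a)]
\item $J_c(\gamma)\le F_c(\Y)+\eps_0-\kappa^{-1}\sum_{x\in\N}\hat g_\gamma(x,x)$ for every $\gamma\in\Gamma(\mu,\nu)$;
\item $J_c(\gamma)\ge F_c(\Y)-\eps_0$ for some $\gamma\in\Gamma(\mu,\nu)$.
\end{enumerate}
Each $w^r$ with $r\ge1$ is nonnegative, is supported on pairs of distinct points of $\N$, and has entries summing to at most $G$.
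\end{proposition}

\begin{proof}
Let $\eps:=\eps_0/11$. None of the parameters chosen below depends on $\Y$ or $c$.

\textbf{Step 1: Discretization.} Take $L$ from Lemma \ref{lem:sample}(1), and then $n\ge2$ with $L\theta_n\le\eps$. For each $r$, choose an $n$-tuple in $Y^r$ whose transport cost $\OT$ to $\nu^r$ is at most $\theta_n$. Let $\mathbb B^r$ be the corresponding $n$-point space and $B^r$ its gauge matrix. Put $F'_c(\Y):=\max_rc_rH(\mathbb B^r,\Y)$. Lemma \ref{lem:sample}(1) gives $|F'_c-F_c|\le2\eps$.

\textbf{Step 2: The network.} Take the network of Appendix \ref{app:network} for the complete graph on $\{1,\dots,R\}$, with $W^r=c_rB^r/n^2$. Independent sets have at most one element. Using the identity coupling and then Lemma \ref{lem:sample}(1), we get
\begin{equation}\label{eq:phi}
\Phi(a)\le\max_rc_rH(\mathbb B^r,\Y_a)\le F'_c(\Y)+\eps+L\,\OT(a,\nu)\qquad\text{for all }a\in Y^n.
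\end{equation}
We have $0\le\Pi\le2RG^2$. Choose $\delta>0$ such that moving every node by at most $3\delta$ changes $\Pi$ by at most $\eps$. Take $\eta$ for this $\delta$ from strict roundness, and set $\Lambda:=2RG^2/\eta$. Then every configuration $\omega$, with anchor positions $a$, satisfies
\begin{equation}\label{eq:point}
\Pi(\omega)-\Lambda P(\omega)\le\Phi(a)+\eps .
\end{equation}
Indeed, if some switch is not $\delta$-matched, then $P\ge\eta$ and the left side is at most $0$. Otherwise Lemma \ref{lem:network}(2) gives $\Pi\le\Phi(a,I)+\eps$ for an independent $I$, and $P\ge0$.

\textbf{Step 3: The reference.} Choose $\delta'>0$ so small that:
\begin{itemize}
\item moving every node by at most $\delta'$ changes $\Pi-\Lambda P$ by at most $\eps$;
\item $\kappa^{-1}|\N|\,\delta'^q\le\eps$;
\item $L|s^q-t^q|\le\eps$ for all $s,t\in[0,D]$ with $|s-t|\le\delta'$.
\end{itemize}
Then choose a rational $\zeta>0$ with $LG\zeta\le\eps$ and $nM(\delta')\zeta\le1/2$. Let $X$ consist of the nodes of $\N$, each of mass $\zeta/|\N|$, and of further points $\mathsf h_1,\dots,\mathsf h_n$, each of mass $(1-\zeta)/n$. Define
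\begin{equation}\label{eq:J}
J_c(\gamma):=\E[\Pi(\omega)-\Lambda P(\omega)]-\frac Ln\sum_i\hat g_\gamma(\mathsf a_i,\mathsf h_i)-\kappa^{-1}\sum_{x\in\N}\hat g_\gamma(x,x),
\end{equation}
where the $\omega(x)\sim\nu_x$ are independent. This has the required form, with $w^r(\mathsf z_i^r,\mathsf z_j^r)=B^r_{ij}/n^2$.

\textbf{Step 4: Proof of (a).} Fix $\gamma$ and let $\nu':=\frac1n\sum_i\nu_{\mathsf h_i}$. By \eqref{eq:tv}, every realization $a$ of the anchors satisfies
$$\frac Ln\sum_i\int g_Y(a_i,\cdot)\,d\nu_{\mathsf h_i}\ge L\,\OT(a,\nu')\ge L\,\OT(a,\nu)-\eps .$$
Take expectations and use \eqref{eq:point} and \eqref{eq:phi}. The first two terms of \eqref{eq:J} then sum to at most $F'_c+3\eps\le F_c+5\eps$.

\textbf{Step 5: Proof of (b).} Let $r$ attain $F'_c(\Y)$, and let $\nu_1,\dots,\nu_n$ be the conditional laws of an optimal plan between $\mathbb B^r$ and $\Y$. Draw $a_i\sim\nu_i$ independently. Since $B^r$ has zero diagonal, $\E\Phi(a)\ge\E\Phi(a,\{r\})=F'_c$. By \eqref{eq:phi}, the random variable
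$$F'_c+\eps+L\,\OT(a,\nu)-\Phi(a)$$
is nonnegative. Its mean is at most $2\eps$, so it exceeds $6\eps$ with probability at most $1/3$.

Partition $Y$ into at most $M(\delta')$ cells of diameter at most $\delta'$. As $\sum_i\nu_i=n\nu$, the probability that some $a_i$ lies in a cell of mass less than $\zeta$ is at most $nM(\delta')\zeta\le1/2$. We can therefore fix $a$ such that all $a_i$ lie in cells of mass at least $\zeta$ and
$$\Phi(a)-L\,\OT(a,\nu)\ge F'_c-5\eps .$$

Let $\omega_0$ be the configuration of Lemma \ref{lem:network}(1) with payoff $\Phi(a)$. For $x\in\N$, let $\nu_x$ be $\nu$ conditioned on the cell of $\omega_0(x)$. The nodes have total mass $\zeta$, so $\sum_{x\in\N}\mu_x\nu_x\le\nu$. Write the remaining measure as $(1-\zeta)\nu'$, and let the laws $\nu_{\mathsf h_i}$ attain $\OT(a,\nu')$. This defines $\gamma\in\Gamma(\mu,\nu)$. By the choice of $\delta'$ and \eqref{eq:tv}, the three terms of \eqref{eq:J} are at least
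$$\Phi(a)-\eps,\qquad-L\,\OT(a,\nu)-2\eps,\qquad-\eps .$$
Hence $J_c(\gamma)\ge F'_c-9\eps\ge F_c-11\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Part (1)}

We may assume $\eps\le1$. Choose $\tau\in(0,1/2]$ with $\tau\ell^2\le\eps/4$, and $\rho>0$ with $\rho^2\le\tau\eps/4$. Let $\Y^1,\dots,\Y^R$ be a $\rho$-net of $\K$. Apply Proposition \ref{pro:max} with $\eps_0=\tau\eps/24$ and with a number $\kappa$ that is fixed in Part (2). By \eqref{eq:w}, $J_{\mathbf 1}$ is the objective of a finite gm-space, where $\mathbf 1=(1,\dots,1)$. Our reference is the mm-space $\X'$ that Lemma \ref{lem:metric} produces from it, with error $\eps_0/2$. It does not depend on $f$.

Let $\gamma'\in\Gamma^*(\X',\Y)$ and $\gamma=(p\times\mathrm{id})_\#\gamma'$. Then $\gamma$ maximizes $J_{\mathbf 1}$ up to $\eps_0$. Put $t_r:=GW(\Y^r,\Y)$. Since $\K$ is normalized, \eqref{eq:gw} gives $H(\Y^r,\Y)=1-t_r^2/2$. By (b),
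\begin{equation}\label{eq:low}
J_{\mathbf 1}(\gamma)\ge F_{\mathbf 1}(\Y)-2\eps_0\ge1-\rho^2/2-2\eps_0 .
\end{equation}

Given $f$, set $u:=\sum_rf(\Y^r)w^r$ and $c_r^\pm:=1\pm\tau f(\Y^r)\in[\frac12,\frac32]$. For each $r$,
$$c_r^\pm(1-t_r^2/2)\le1\pm\tau f(\Y)+\tau\ell t_r-t_r^2/4\le1\pm\tau f(\Y)+\tau^2\ell^2 .$$
By (a), it follows that
\begin{equation}\label{eq:up}
J_{\mathbf 1}(\gamma)\pm\tau\langle u,\hat g_\gamma\rangle=J_{c^\pm}(\gamma)\le1\pm\tau f(\Y)+\tau^2\ell^2+\eps_0 .
\end{equation}
Subtracting \eqref{eq:low} for both signs, we obtain
$$|\langle u,\hat g_\gamma\rangle-f(\Y)|\le\tau\ell^2+\frac{\rho^2}{2\tau}+\frac{3\eps_0}\tau\le\frac\eps2 .$$
Finally, spread each entry $u(x,x')$ evenly over $p^{-1}(x)\times p^{-1}(x')$. The resulting matrix $u'$ satisfies $\langle u',\hat g_{\gamma'}\rangle=\langle u,\hat g_\gamma\rangle$.

\subsection{Proof of Theorem \ref{thm:main}: Part (2)}

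By (a) and the first inequality of \eqref{eq:low}, $\hat g_\gamma(x,x)\le3\eps_0\kappa\le\kappa$ for all $x\in\N$. Draw $s$ uniformly from $p^{-1}(x)$, and then $y$ from the conditional law of $\gamma'$ at $s$, so that $y\sim\nu_x$. Let $y^*\sim\nu_x$ be independent of $(s,y)$. Jensen's inequality gives
$$\E\|\mathcal T_{\gamma'}(s)-y\|\le2\,\E\|y-y^*\|,\qquad\text{while}\qquad\E\|y-y^*\|^q=\hat g_\gamma(x,x)\le\kappa .$$
Do this independently for two distinct nodes $x,x'$. All distances involved are at most $D$, and $t^q$ is uniformly continuous on $[0,D]$. So the average of $\widetilde g_{\gamma'}$ over $p^{-1}(x)\times p^{-1}(x')$ differs from $\hat g_\gamma(x,x')$ by at most some $\psi(\kappa)$, where $\psi$ depends only on $D$ and $q$, and $\psi(\kappa)\to0$ as $\kappa\to0$.

The entries of $u$ have absolute sum at most $RG$. It therefore suffices to fix $\kappa$ with $RG\psi(\kappa)\le\eps/2$. This can be done before Proposition \ref{pro:max} is applied. \qed

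\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

\textbf{The classes.} Let $\Y^1,\Y^2$ be the set $\{0,1\}$ with unit distance and with masses $(\frac12,\frac12)$ and $(\frac14,\frac34)$, respectively. On $\{0,1\}^2$, let $g_i$ be the indicator that two points differ in coordinate $i$. For a coupling $\pi$ of the two measures and $t\in(0,\frac12)$, set
$$N_\pi(t):=\|tg_1+(1-t)g_2\|_{L^2(\pi^{\otimes2})},\qquad\Y_{t,\pi}:=\Bigl(\{0,1\}^2,\ \frac{tg_1+(1-t)g_2}{N_\pi(t)},\ \pi\Bigr).$$
This is a normalized measure on the corners of a rectangle in $(\R^2,\|\cdot\|_q)$. The function $N_\pi$ is convex and is bounded below uniformly in $t$ and $\pi$. Let $\mathcal C^+$ consist of all $\Y_{t,\pi}$ with $t\in\{0.1,0.3\}$, and $\mathcal C^-$ of all those with $t\in\{0.2,0.4\}$. Both classes are compact, since $\Y_{t,\pi}$ depends continuously on $\pi$.

The marginals force $\pi$ to charge at least three corners. Hence the positive values of the gauge on the support are proportional to $t$, $1-t$ and $1$. The law of the gauge thus determines $t$, and spaces at $GW$ distance zero have the same such law. So the two compact classes are at positive distance.

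\textbf{The obstruction.} Given $\X$, choose $\gamma^i\in\Gamma^*(\X,\Y^i)$ and glue them along $X$. This gives a measure $\gamma$ on $X\times\{0,1\}^2$. Let $\pi$ be its marginal on $\{0,1\}^2$. Every coupling of $\mu$ and $\pi$ projects to couplings with $\Y^1$ and $\Y^2$, so
$$N_\pi(t)\,H(\X,\Y_{t,\pi})\le tH(\X,\Y^1)+(1-t)H(\X,\Y^2).$$
The plan $\gamma$ attains this bound. It is therefore optimal for $\Y_{t,\pi}$ for all $t$ simultaneously, and
$$\hat g_\gamma=\frac{t\,\hat g_{\gamma^1}+(1-t)\,\hat g_{\gamma^2}}{N_\pi(t)} .$$
The same identity holds for $\widetilde g$, because barycenters are computed coordinatewise and $\|\cdot\|_q^q$ is a sum over coordinates.

It follows that $\phi(t):=N_\pi(t)A(\hat g_\gamma)$ equals $A(0)N_\pi(t)$ plus an affine function of $t$. So $\phi$ is convex or concave. Correct classification would require $\phi(0.1),\phi(0.3)>0$ and $\phi(0.2),\phi(0.4)\le0$. The values at $0.2,0.3,0.4$ would exclude convexity, and those at $0.1,0.2,0.3$ would exclude concavity. \qed

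\section{Proof of Proposition \ref{pro:partial}}\label{app:partial}

By Lemma \ref{lem:sample}, choose a $\rho$-net $\Y^1,\dots,\Y^R$ of $\K$, and for each $r$ a finitely supported probability measure on $Y^r$ that defines a space $\X^r$ with $GW(\X^r,\Y^r)\le\rho$. Let $X$ be the disjoint union of the $\X^r$, with total mass $R$. Place the components so far apart that $g_X>G+\sqrt{3\lambda}$ between different components. In $\R^d$, this is done by translation.

Let $\gamma$ minimize \eqref{eq:pgw}. Let component $r$ carry the largest mass $m$, and let the others carry total mass $s$. Pairs from different components have mass at least $2ms$ and integrand greater than $\lambda$. Pairs from a common component other than $r$ have mass at most $ms$ and integrand at least $-2\lambda$. If $s>0$, deleting the other components would strictly lower the cost. Hence $s=0$.

Some component is within $GW$ distance $2\rho$ of $\Y$. Comparing $\gamma$ with a full plan for that component gives
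$$\langle|g_X-g_Y|^2,\gamma^{\otimes2}\rangle+2\lambda(1-|\gamma|^2)\le4\rho^2 .$$
Thus $1-|\gamma|\le1-|\gamma|^2\le2\rho^2/\lambda$. Completing $\gamma$ to a coupling gives $GW^2(\X^r,\Y)\le4\rho^2+2G^2\rho^2/\lambda$. Let $u$ equal $f(\Y^j)$ on component $j$. Then $\int u\,d\gamma_X=f(\Y^r)|\gamma|$, which differs from $f(\Y)$ by at most
$$\ell\rho\bigl(1+\sqrt{4+2G^2/\lambda}\bigr)+2\rho^2/\lambda .$$
This is at most $\eps$ for small $\rho$. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\subsection{Proof that (2) implies (1)}

Use $(\X_n,u_n)$ as advice. Membership in $\mathcal D_n$ can be checked in polynomial time. The GW problem is a rational quadratic program over a rational polytope, so it has an optimal solution of polynomially bounded bit length \cite{vavasis}. With an NP oracle, we find the optimal value by binary search, and then such a solution bit by bit. We output the sign of $\langle u_n,\hat g_\gamma\rangle$.

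\subsection{Proof that (1) implies (2)}

\textbf{Step 1: An exact reference.} Consider any network from Appendix \ref{app:network} with integer matrices $W^v$. Let $\Lambda:=1+2^n\sum_{v,i,j}W^v_{ij}$, so that $\Pi<\Lambda$ for all targets in $\mathcal D_n$. Give each anchor mass $\frac2{3n}$, and divide a total mass $\frac1{3n}$ equally among the other nodes. Put the remaining mass on one additional point. Define the reference by the objective
$$J(\gamma):=\E[\Pi(\omega)-\Lambda P(\omega)]-2\Lambda\sum_i\hat g_\gamma(\mathsf a_i,\mathsf a_i).$$
Let $\Phi^*\ge0$ be the maximum of $\Phi(a,I)$ over all orderings $a$ of the $n$ target points and all independent sets $I$. We claim:
\begin{quote}
$(*)$ Under any optimal plan, almost surely there is a maximizing pair $(a,I)$ such that, for all $i$, $\omega(\mathsf z_i^v)=a_i$ if $v\in I$ and $\omega(\mathsf z_i^v)=\omega(\mathsf o)$ if $v\notin I$.
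\end{quote}

A configuration with distinct anchors puts mass at most $1/n$ on each target point. It is therefore realized by a coupling in which the additional point takes the rest. By Lemma \ref{lem:network}(1), $\max J\ge\Phi^*$.

Conversely, fix $\gamma$ and let $e_i:=1-\max_y\nu_{\mathsf a_i}(\{y\})$. Then
$$\hat g_\gamma(\mathsf a_i,\mathsf a_i)\ge1-\sum_y\nu_{\mathsf a_i}(\{y\})^2\ge e_i .$$
Choose a mode of each $\nu_{\mathsf a_i}$, and let $\mathcal E$ be the event that two sampled anchors coincide. If the modes are distinct, then $\mathbb P(\mathcal E)\le\sum_ie_i$. If anchors $i\ne j$ have the same mode, then $\frac2{3n}(2-e_i-e_j)\le\frac1n$, so $e_i+e_j\ge\frac12$. In both cases $\mathbb P(\mathcal E)\le2\sum_ie_i$, and hence
$$J(\gamma)\le\E[\Pi-\Lambda P-\Lambda\mathbf 1_{\mathcal E}].$$
Since $P$ is a nonnegative integer, the integrand is negative unless $P=0$ and the anchors are distinct. In that case all switches are $0$-matched for the discrete metric. Lemma \ref{lem:network}(2) with $\delta=0$ then shows that the integrand equals some $\Phi(a,I)\le\Phi^*$, with the nodes $\mathsf z_i^v$ placed as in $(*)$. For an optimal plan, equality must hold almost surely. This proves $(*)$.

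\textbf{Step 2: A circuit.} Suppose $\mathcal P$ is decided on $\mathcal D_n$ by a clocked oracle machine with advice that makes exactly $m=n^{\mathcal O(1)}$ queries. Let $N:=n2^n$, and let $t$ be the least integer with $2^t\ge2N^3(2^m+1)n^22^n$. Then $t=n^{\mathcal O(1)}$.

Build a Boolean circuit of polynomial size and fan-in at most two. Its inputs are a matrix $B$, oracle answers $\alpha\in\{0,1\}^m$, and one witness for each query. It accepts if $B$ is the gauge of a space in $\mathcal D_n$ and, in the run on $B$ with answers $\alpha$, every positive answer has a valid witness. The circuit has a gate $\mathsf{out}$ that holds the decision of this run. It also has gates that hold the $t$ bits of each integer
$$U_{ij}:=\lfloor2^tB_{ij}/\|B\|\rfloor\qquad(i\ne j),$$
where $\|\cdot\|$ is the Frobenius norm. We set $U_{ii}:=0$.

Following \cite{krentel}, observe that for fixed $B$ the true sequence of answers is the lexicographically largest acceptable $\alpha$. Indeed, it is acceptable, and the first wrong answer of any other acceptable sequence must be a $0$.

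\textbf{Step 3: A graph.} We use the usual conflict graph, as in \cite{karp}. For each gate, inputs included, create one vertex for every assignment of values to the gate and its predecessors that is consistent with the operation of the gate. For the acceptance gate, keep only the assignments in which it has value $1$. Join two vertices if they disagree on some gate. An independent set has at most one vertex per gate. Those with exactly one vertex per gate are the accepting evaluations.

Let $\mathbf J$ be the matrix with zeros on the diagonal and ones elsewhere. Give every vertex the weight $W^v=(2^m+2^t)\mathbf J$, and make two additions:
\begin{itemize}
\item add $2^{m-j}\mathbf J$ to the vertex of the input gate $\alpha_j$ with value $1$;
\item add $2^b$ to entry $(i,j)$ for each vertex of the gate of bit $b$ of $U_{ij}$ that gives this gate value $1$, where $0\le b<t$.
\end{itemize}
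Let $\X_n$ be the reference of Step 1 for this network. It has polynomial bit length.

\textbf{Step 4: The maximizers.} Fix $\Y\in\mathcal D_n$. For an ordering $a$, write $A_{ij}:=g_Y(a_i,a_j)$. The numbers $S:=\sum_{i,j}A_{ij}\le n^22^n$ and $\|A\|\le N$ do not depend on $a$. The additions contribute less than $(2^m+2^t)S$ to any independent set, and an accepting evaluation exists. So every maximizing $I$ is an accepting evaluation. For these, up to a constant,
$$\Phi(a,I)=\langle U,A\rangle+S\sum_j2^{m-j}\alpha_j .$$

If $B$ is proportional to $A$, then $\langle U,A\rangle\ge2^t\|A\|-S$. Otherwise $\|A\|^2\|B\|^2-\langle A,B\rangle^2$ is a positive integer, and so
$$\|A\|-\frac{\langle A,B\rangle}{\|B\|}\ge\frac1{2\|A\|\|B\|^2}\ge\frac1{2N^3}.$$
In that case $\langle U,A\rangle\le2^t\|A\|-(2^m+1)S$. The term involving $\alpha$ is less than $2^mS$, and the choice $B=A$ is available. Hence in every maximizer $B$ is proportional to $A$, and $\alpha$ is the largest acceptable sequence for this $B$. By Step 2 and the invariance of $\mathcal P$, the gate $\mathsf{out}$ then holds the correct decision for $\Y$.

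For each vertex $v$ of the gate $\mathsf{out}$ and all $i\ne j$, set $u_n(\mathsf z_i^v,\mathsf z_j^v):=1$ if $v$ gives $\mathsf{out}$ the value $1$, and $-1$ otherwise. Set all other entries to zero. By $(*)$, every optimal plan gives $\langle u_n,\hat g_\gamma\rangle=S$ if $\Y\in\mathcal P$, and $-S$ otherwise. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

\textbf{Part (1).} Apply Theorem \ref{thm:main} with $\ell=2/\Delta$ and $\eps=1/2$ to the functions $\max\{-1,\,1-2\,GW(\cdot,\mathcal C_j)/\Delta\}$.

\textbf{Part (2).} The class $\K$ is $GW$-bounded, so after scaling we may assume that $f$ is $\ell$-Lipschitz with values in $[-1,1]$. We use the notation of Appendix \ref{app:main}, and let $\X_c$ be the gm-space with objective $J_c$. The nearest net point gives $F_{c^+}(\Y)\ge1+\tau f(\Y)-\tau\ell\rho-\rho^2$. Together with Proposition \ref{pro:max}(b) and \eqref{eq:up}, which holds for every plan, this yields
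$$\Bigl|\frac{H(\X_{c^+},\Y)-1}\tau-f(\Y)\Bigr|\le\tau\ell^2+\ell\rho+\frac{\rho^2+\eps_0}\tau .$$
Choose $\tau$ small, and then $\rho$ and $\eps_0$ small. By \eqref{eq:gw}, $H(\X_{c^+},\cdot)$ is an affine function of $GW^2(\X_{c^+},\cdot)$ on $\K$. This proves the first claim.

For the second, note that $|H(\X_{\mathbf 1},\Y)-1|\le\rho^2/2+\eps_0$. Apply Lemma \ref{lem:metric} to $\X_{c^+}$ and $\X_{\mathbf 1}$ with the same $C$ and with error $\eps_0$. The terms $C\langle g_Y,\nu^{\otimes2}\rangle$ cancel in the difference. \qed

\end{document}
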